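\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Ws}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{lem}{Lemma}

\title{Minimax rates for learning from an ordering\\ by conditional probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A teacher, who may know more than the learner's features, sorts $n$ labeled examples by how likely each is to be positive. We determine what this ordering is worth. Let the hypothesis space have VC-dimension $V$, where $2\le V\le n$, and let its best risk exceed the teacher's Bayes risk by at most $A$. Let the conditional mean of the label, given the features and the teacher's score, be within $\Delta$ in $L_1$ of a nondecreasing function of the score. For every such space, at constant confidence and with improper learners allowed, the minimax excess risk is of order
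\[
\min\Big\{\sqrt{V/n},\ \ \Delta+V/n+\sqrt{VA/n}+(A/n)^{1/3}+n^{-1/2}\Big\},
\]
with no logarithmic factors. The last two terms are precisely what is lost by not being told the numerical probabilities. The rate is unchanged if the two classes are sorted separately, although our learner for that case is not computationally efficient. Sorting only one class does not in general give this rate.
\end{abstract}

\section{Introduction}

In learning using privileged information \cite{VapnikVashist}, a teacher annotates the training examples and is absent at test time. Vacek \cite{Vacek} proposed that the annotation be an ordering, since people judge relative confidence more readily than probabilities. He singled out orderings by conditional probability, and suggested that one ordering per class should be almost as useful as a total ordering. His risk bound, however, improves on the usual one only when some hypothesis nearly reproduces the ordering. A well-informed teacher has no reason to be so easy to imitate.

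This leaves three questions. \emph{How much does an ordering by conditional probability help a learner who cannot reproduce it? Is it as good as the probabilities themselves? Do the two classes need to be compared with each other?} We answer all three in the minimax sense, up to universal constants, for every hypothesis space of VC-dimension $V\ge2$. Throughout, the confidence level is constant and learners may be improper.

The answers depend on the teacher's \emph{advantage} $A$, the amount by which the teacher's Bayes risk is below the best risk in the space. Suppose for now that the ordering is exact. The number of examples needed for a small excess risk $\eps$ is of order $V/\eps^2$ from labels alone, and of order $(A+\eps)V/\eps^2$ from numerical probabilities. We show that from an ordering it is of order
\begin{equation}\label{eq:sample}
\frac1{\eps^2}\,\min\Big\{V,\ (A+\eps)\Big(V+\frac1\eps\Big)\Big\}.
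\end{equation}
An ordering is therefore as good as the probabilities whenever $\eps\ge 1/V$. It is no better than the labels once $\eps\le A/V$. In between, the sample size $(A+\eps)/\eps^3$ does not depend on the dimension.

Two separate orderings, one per class, also achieve \eqref{eq:sample}. This is the hardest part of the paper. From a total ordering one can estimate the probabilities by seeing how the labels are interleaved. Separate orderings remove exactly that evidence. Our learner for them never estimates the probabilities. It guesses them one scale at a time, and at each scale it lets the labels choose among the classifiers that the guesses produce.

\section{What does a teacher know?}

Examples $(X,Y,Z)$ are i.i.d., with features $X$, label $Y\in\{\pm1\}$ and teacher's score $Z\in\R$. A classifier is a $\{\pm1\}$-valued function of $X$ alone, and its risk is $L(h)=P(h(X)\ne Y)$. For a hypothesis space $\Hs$, put
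\[
L^*=\inf_{h\in\Hs}L(h),\qquad \eta=\E[Y\mid X,Z],\qquad L_T=\tfrac12(1-\E|\eta|).
\]
Thus $L_T$ is the Bayes risk of someone who sees both $X$ and $Z$. We make the customary measurability assumptions. The symbols $C$, $c$, $O(\cdot)$ and $\asymp$ refer to universal constants.

\begin{df}
For $A,\Delta\in[0,1]$, a distribution belongs to $\Ps(A,\Delta)$ if $L^*-L_T\le A$ and there is a nondecreasing $m:\R\to[-1,1]$ such that $M=m(Z)$ satisfies $\E|\eta-M|\le\Delta$.
\end{df}

Every distribution belongs to $\Ps(1,1)$. If the teacher sees extra features $X^*$ and $Z$ is any strictly increasing function of $P(Y=1\mid X,X^*)$, then $\Delta=0$. No hypothesis is required to agree with the ordering.

\begin{df}
A learner receives $n$ pairs $(X_i,Y_i)$, together with one of the following:
\begin{itemize}
\item[] \emph{lab}: nothing else;
\item[] \emph{sep}: the order of the $Z_i$ among the positive examples, and their order among the negative examples;
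\item[] \emph{tot}: the order of all the $Z_i$;
\item[] \emph{num}: that order, and the numbers $M_i=m(Z_i)$.
\end{itemize}
The minimax rates $R_{\rm lab},R_{\rm sep},R_{\rm tot},R_{\rm num}$ are defined as the infimum of those $\eps\ge0$ for which some learner attains $L(\hat h)-L^*\le\eps$ with probability at least $9/10$ on every member of $\Ps(A,\Delta)$. Learners may be randomized and may output classifiers outside $\Hs$.
\end{df}

Clearly $R_{\rm lab}\ge R_{\rm sep}\ge R_{\rm tot}\ge R_{\rm num}$.

We use two conventions in the upper bounds. First, the learner may draw independent batches of total size $O(n)$, which affects only constants. Second, the learner breaks ties with independent uniform variables. This amounts to replacing $Z$ by its randomized quantile, which leaves $\eta$ and $M$ unchanged. So we may assume that $Z$ is uniform on $(0,1]$.

\subsection{Signed weights}

Our learners replace labels by signed weights, whose sign says what to predict and whose size says how much it matters.

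\begin{df}
For a random variable $W\in[-1,1]$, let $\cost_W(h)=\E(-W h(X))_+$.
\end{df}

Writing $A_0=L^*-L_T$, we have $\cost_\eta(h)=L(h)-L_T$ and $\inf_\Hs\cost_\eta=A_0$. Also, directly from the definition,
\begin{equation}\label{eq:basic}
\begin{gathered}
\cost_W(h)-\cost_W(h')=\tfrac12\E[W(h'-h)],\qquad |\cost_W(h)-\cost_{W'}(h)|\le\E|W-W'|,\\
\E\big[|W|\,\one\{h\ne h'\}\big]\le\cost_W(h)+\cost_W(h').
\end{gathered}
\end{equation}

We need two published bounds for a space of VC-dimension $V\ge 1$, each holding with probability at least $0.99$. Empirical risk minimization (ERM) has excess risk at most $C\sqrt{V/n}$ \cite{BBL}. The learner of Mathiasen, Qian and Zhivotovskiy \cite[Theorem 1]{MQZ} has excess risk at most $C(\sqrt{L^*V/n}+V/n)$. Rejection sampling \cite{ZLA} extends the second bound to weights.

\begin{lem}\label{lem:weighted}
Let $\Hs$ have VC-dimension $V\ge1$, and let $a=\inf_\Hs\cost_W$. From $n$ copies of $(X,W)$, a learner can find $\hat h$ with $\cost_W(\hat h)\le a+C(\sqrt{aV/n}+V/n)$ with probability at least $0.99$.
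\end{lem}
\begin{proof}
Add a point $\star$ at which every hypothesis equals $+1$. This does not change $V$. Turn each example into $(X,\sign W)$ with probability $|W|$, and into $(\star,+1)$ otherwise. The new risk of any classifier is at least its cost, with equality on $\Hs$. Now apply \cite{MQZ}.
\end{proof}

Weights need only be accurate in relative terms.

\begin{lem}\label{lem:relative}
If $0\le\lambda\le1$ and $\E(|W-M|-\lambda|M|)_+\le D$, then $|\cost_W(h)-\cost_M(h)|\le\lambda\cost_M(h)+D$ for every classifier $h$.
\end{lem}
\begin{proof}
Let $W'$ be the point of $[M-\lambda|M|,M+\lambda|M|]$ nearest to $W$. Then $\E|W-W'|\le D$, and $W'$ is $M$ times a factor in $[1-\lambda,1+\lambda]$.
\end{proof}

\subsection{Weights from a total ordering}

Set aside a calibration batch of $n$ examples. To weight any further example, insert it into the sorted batch, compute the least-squares nondecreasing fit to the $n+1$ labels, and let $W$ be the fitted value at the inserted example. This uses only ranks and labels, takes linear time, and has no parameters. Given the calibration batch, the weighted examples are i.i.d.

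\begin{thm}\label{thm:iso}
Let $\Hs$ be any hypothesis space, let the distribution be in $\Ps(A,\Delta)$, and put $\rho=\Delta+(A/n)^{1/3}+n^{-1/2}$. With probability at least $0.98$ over the calibration batch, $a=\inf_\Hs\cost_W$ is at most $A+C\rho$, and every classifier $h$ satisfies
\[
L(h)-L^*\le 2\,(\cost_W(h)-a)_++C\rho .
\]
\end{thm}

The proof is in Appendix~\ref{app:iso}. No capacity assumption is made. Any method that learns well from numerical weights therefore learns from a total ordering, at an additional price that does not depend on the hypothesis space.

\section{The minimax rates}

\begin{thm}\label{thm:main}
Let $\Hs$ be any hypothesis space of VC-dimension $V$, let $2\le V\le n$, and let $A,\Delta\in[0,1]$. Then
\begin{align*}
R_{\rm lab}&\asymp\sqrt{\frac Vn},\\
R_{\rm sep}\asymp R_{\rm tot}&\asymp\min\left\{\sqrt{\frac Vn},\ \ \Delta+\frac Vn+\sqrt{\frac{VA}n}+\Big(\frac An\Big)^{1/3}+\frac1{\sqrt n}\right\},\\
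R_{\rm num}&\asymp\min\left\{\sqrt{\frac Vn},\ \ \Delta+\frac Vn+\sqrt{\frac{VA}n}\right\}.
\end{align*}
The upper bound in the middle line is attained from separate orderings by a learner that knows neither $A$ nor $\Delta$.
\end{thm}

The middle line is our contribution. The other two follow from known results and serve as yardsticks.

Most of the upper bounds are already in hand. ERM gives $\sqrt{V/n}$. Lemma~\ref{lem:weighted} with $W=M$ gives the last line, because $|\cost_M-\cost_\eta|\le\Delta$ and $\sqrt{V\Delta/n}\le\Delta+V/n$. Lemma~\ref{lem:weighted} and Theorem~\ref{thm:iso} give the bound on $R_{\rm tot}$ in the same way. Section~\ref{sec:sep} and Appendix~\ref{app:sep} treat $R_{\rm sep}$, and the lower bounds are in Appendix~\ref{app:lower}. Setting $\Delta=0$ and solving for $n$ gives \eqref{eq:sample}.

To see where the cube root comes from, note that a weaker learner must get some examples wrong that the teacher gets right. It has to choose which ones. For that it must compare \emph{sums} of the teacher's margins, and an ordering does not determine sums. Roughly $A/\eps$ numbers have to be recovered from the labels, at a price of $1/\eps^2$ examples each.

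Two consequences are worth noting. For fixed $V$ and $A>0$, the worst-case benefit of an ordering disappears once $n\ge V^3/A^2$, whereas numerical probabilities keep their factor $\sqrt A$ when $\Delta=0$. And even when $A=\Delta=0$ the exponent of $n$ remains $1/2$. What the ordering removes in that case is the factor $\sqrt V$.

Comparisons between the classes can be dropped, but neither of the two lists can.

\begin{thm}\label{thm:one}
Let $\Hs$ have VC-dimension $V$, with $2\le V\le n$. Suppose that the learner sees all the labels, but sees $Z_i$ and $M_i$ only for the positive examples. Then the minimax rate over $\Ps(A,0)$ is at least $c\min\{A,\sqrt{V/n}\}$.
\end{thm}

For example, at $A=\sqrt{V/n}$ one sorted class gives no improvement over the labels. Two sorted classes give the rate $(V/n)^{3/4}+V^{1/6}n^{-1/2}$.

\section{Learning from separate orderings}\label{sec:sep}

Given the labels, the two within-class rankings are uniformly random permutations, whatever $m$ may be. Calibration as in Theorem~\ref{thm:iso} is therefore impossible. One can instead guess the weights, train a classifier for each guess, and validate on the labels. A direct union bound over the guesses loses logarithmic factors. The reason is that most of a guess describes examples with large $|M|$, on which good classifiers rarely disagree.

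We therefore validate in stages. Stage $j$ uses guessed weights where $|M|$ is below a level $\gamma_j$, and real labels elsewhere. The variance then falls geometrically in $j$, while the length of a guess grows only polynomially. This works only if the switch from weights to labels happens at the same score in both lists. We will see that a single number, close to the teacher's risk, nearly aligns the lists at every stage.

Suppose first that $A$ and $\Delta$ are known. For a large universal constant $C_*$, put
\[
\eps=C_*\Big(\Delta+\frac Vn+\sqrt{\frac{VA}n}+\Big(\frac An\Big)^{1/3}+\frac1{\sqrt n}\Big),\qquad \gamma=A+10\eps,\qquad\lambda=\frac\eps\gamma\le\frac1{10}.
\]
If $\gamma\ge1$, then $A\ge1/2$ or $\eps\ge1/20$, and ERM has excess risk $O(\eps)$. So assume $\gamma<1$. Define
\[
\gamma_j=2^j\gamma,\qquad\lambda_j=\frac{\lambda}{(j+1)^2},\qquad\eps_j=\lambda_j\gamma=\frac{\eps}{(j+1)^2},
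\]
and let $J\ge1$ be the first index with $\gamma_J\ge1$. The learner draws a reference batch, a training batch and a final batch, each of size $n$. It also draws selection batches of sizes $n_j=\lceil n/(j+1)^2\rceil$ for $0\le j<J$.

Form one list consisting of the negatives in increasing order of score, followed by the positives in increasing order of score. For any example outside the reference batch, let $\hat Q\in[0,1]$ be the fraction of reference examples that precede it. Let $\hat p$ be the fraction of negatives in the reference batch.

\begin{df}\label{def:family}
Let $r\in[0,1]$. Put $\Ws_0(r)=\{Y\}$. For $1\le j\le J$, let $\Ws_j(r)$ consist of all weights
\[
w=\begin{cases}\varphi_Y(\hat Q)&\text{if }\hat Q\in I_Y,\\ Y&\text{otherwise,}\end{cases}
\]
where, for $y=\pm1$:
\begin{itemize}
\item $I_y$ is empty or a closed interval. Each endpoint is a multiple of $\eps_j/100$ lying within $3\gamma_j$ of some point $(\hat p+z\pm r)/2$ with $z\in2^{-j}\mathbb Z\cap[0,1]$.
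\item $\varphi_y$ is nondecreasing, and is constant on each of $B_j=\lceil100\cdot2^j/\lambda_j\rceil$ equal blocks of $[0,1]$. Its values have the form $\pm\gamma((1+\lambda_j/4)^i-1)$ with integer $i\ge0$, and are at most $\min\{\gamma_j,1\}$ in absolute value.
\end{itemize}
\end{df}

For each $r\in\gamma\mathbb Z\cap[0,1]$, the learner computes a classifier $h_r$ as follows.
\begin{enumerate}
\item For each $w\in\Ws_J(r)$, apply Lemma~\ref{lem:weighted} to the training batch with weights $w$, and call the result $h_{J,w}$.
\item For $j=J-1,\dots,0$ and each $w\in\Ws_j(r)$, let $h_{j,w}$ be a member of $\{h_{j+1,w'}:w'\in\Ws_{j+1}(r)\}$ that maximizes the sum of $w\,h(X)$ over the $j$th selection batch.
\item Put $h_r=h_{0,Y}$.
\end{enumerate}
With $\hat L$ the empirical risk on the final batch, it outputs the $h_r$ that minimizes
\begin{equation}\label{eq:final}
\hat L(h_r)+\lambda\,|\hat L(h_r)-r|.
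\end{equation}

\begin{thm}\label{thm:sep}
Let $\Hs$ have VC-dimension $V$, with $2\le V\le n$. On every member of $\Ps(A,\Delta)$, this learner has excess risk $O(\eps)$ with probability at least $0.95$.
\end{thm}

\subsection{Model selection}

Knowledge of $A$ and $\Delta$ can be removed at no cost. For all integers $i,k\ge0$ with $2^i,2^k\le2\sqrt n$, run the learner with the parameters $\min\{1,2^i/\sqrt n\}$ and $\min\{1,2^k/\sqrt n\}$. Give the result the penalty $C(2^{i/3}+2^k)/\sqrt n$. Add the ERM classifier, with penalty $C/\sqrt n$. On one more batch, choose the candidate minimizing empirical risk plus penalty.

By Hoeffding's inequality and a summable union bound, with probability at least $0.99$ every empirical risk is within its penalty of the true risk. The winner's risk is then at most any candidate's risk plus twice that candidate's penalty. Take the smallest $i,k$ whose parameters are at least $A,\Delta$. These parameters are at most $2A+n^{-1/2}$ and $2\Delta+n^{-1/2}$. Since $\sqrt{Vn^{-3/2}}\le V/n+n^{-1/2}$, both the excess risk and the penalty of this candidate are $O(\eps)$. Comparing with it and with ERM proves the upper bound on $R_{\rm sep}$ in Theorem~\ref{thm:main}.

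\section{Conclusions}

For an exact ordering and target accuracy $\eps\ge1/V$, two sorted lists are as useful in the worst case as the teacher's probabilities, up to a constant factor. For $\eps\le A/V$, even a total ordering is no more useful than the labels.

The results have limits. The lower bounds that involve $A$ use teachers who know more than $X$. For teachers confined to functions of $X$ the upper bounds still hold, but they need not be tight for every $\Hs$. The learner of Section~\ref{sec:sep} enumerates exponentially many weights, and we do not know whether separate orderings admit an efficient reduction like Theorem~\ref{thm:iso}. For a single sorted class we have only a lower bound.

\section{Previous work}

The setting, the choice of conditional probability and the idea of one ordering per class come from Vacek \cite{Vacek}. His bound compares the learner with the best member of a space restricted by ordinal loss and loss balance. It therefore does not conflict with our $n^{-1/2}$ lower bound, which refers to all of $\Hs$. Pechyony and Vapnik \cite{Pechyony} give sufficient conditions for privileged information to speed up learning. Lapin et al.\ \cite{Lapin} weight examples by confidence, Lopez-Paz et al.\ \cite{LopezPaz} connect privileged information with distillation, and Menon et al.\ \cite{Menon} show that exact soft labels reduce variance. We know of no earlier minimax comparison between orderings and probabilities for a learner weaker than its teacher.

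The closest results on comparisons are by Xu et al.\ \cite{Xu17}. They assume that the Bayes classifier is in the hypothesis space, and use comparison queries to reduce labeling to a one-dimensional threshold problem. That idea explains the case $A=0$ of our rate. Kane et al.\ \cite{KLMZ} study comparison queries in noiseless active learning. Feng et al.\ \cite{Feng} learn from confidence comparisons alone, and Ishida et al.\ \cite{Ishida} from positive examples with confidences.

Denoising labels by isotonic regression along a ranking is an established method. It is used for calibration in \cite{ZE}, for nonparametric regression in \cite{Xu20}, and for estimating the Bayes error in \cite{Ushio}. Inserting the example into the calibration set resembles Venn--Abers prediction \cite{VovkPetej}. Cube-root rates for isotonic regression are classical \cite{Zhang}. Lemma~\ref{lem:iso} is a relative-error version, which is what brings in $A$.

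Training one classifier per guess and then validating is a familiar reduction \cite{HKLM}, and multiscale aggregation has been used to make chaining algorithmic \cite{GG}. Section~\ref{sec:sep} differs in that the labels themselves are progressively replaced, so that each stage validates with a different loss. The lower bounds $V/n$, $\sqrt{V/n}$ and $\sqrt{VA/n}$ adapt the classical constructions \cite{DGL}.

\section{Appendix}

\subsection{A total ordering}\label{app:iso}

We use two standard properties of the isotonic fit $\hat m=Ty$ \cite{RWD}. Its partial sums are the greatest convex minorant of the partial sums of $y$. The map $T$ preserves both the coordinatewise order and the total sum. The second property gives $\sum_i(Ty-Ty')_{i,+}\le\sum_i(T(y\vee y')-Ty')_i=\sum_i(y_i-y_i')_+$, so $T$ is a contraction in $\ell_1$.

\begin{lem}\label{lem:iso}
Let $Y_1,\dots,Y_N\in\{\pm1\}$ be independent with means $m_1\le\dots\le m_N$, and let $\hat m$ be their isotonic fit. For $0<\lambda\le1/2$,
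\[
\frac1N\sum_{i=1}^N\E\big(|\hat m_i-m_i|-\lambda|m_i|\big)_+\le\frac9{\sqrt{N\lambda}}.
\]
\end{lem}
\begin{proof}
Fix $b>0$ and put $\tau_i=m_i+\lambda|m_i|+b$, which is nondecreasing in $i$. Then
\[
\sum_i(\hat m_i-\tau_i)_+=\int_\R N_t\,dt,\qquad N_t=\#\{i:\tau_i\le t<\hat m_i\}.
\]
Fix $t$, and let $k$ be the last index with $\tau_k\le t$. If there is none, $N_t=0$. For $i\le k$ we have $t-m_i\ge b+\lambda|m_i|$ and $|t|\le|m_i|+(t-m_i)$. Hence
\[
t-m_i\ge\delta:=\frac{b+\lambda|t|}{1+\lambda}.
\]
If $N_t=\ell\ge1$, then $k-\ell+1$ is the first index at which the fit exceeds $t$. The convex minorant touches the partial sums just before that index, so $\sum_{i=k-\ell+1}^k(Y_i-t)>0$. Therefore $S_\ell:=\sum_{i=k-\ell+1}^k(Y_i-m_i)>\ell\delta$.

By Hoeffding's lemma, $\exp(\delta S_\ell-\ell\delta^2/2)$ is a supermartingale in $\ell$. The maximal inequality gives $P(N_t\ge\ell)\le e^{-\ell\delta^2/2}$, so $\E N_t\le2/\delta^2$. Integrating over $t$,
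\[
\E\sum_i(\hat m_i-\tau_i)_+\le\frac{4(1+\lambda)^2}{\lambda b}\le\frac9{\lambda b}.
\]
Reversing the order and the signs gives the same bound for deviations below. The average in the lemma is thus at most $b+18/(N\lambda b)$. Take $b=\sqrt{18/(N\lambda)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Let $\lambda=\min\{1/2,(nA^2)^{-1/3}\}$, so that $\lambda A$ and $(n\lambda)^{-1/2}$ are $O(\rho)$. Let $D$ be the conditional expectation of $(|W-M|-\lambda|M|)_+$ given the calibration batch. By exchangeability, $\E D$ is the expected average of the same quantity over all $n+1$ examples in the fit.

Couple each label $Y$ with a label $Y'$ of conditional mean $M$, so that $\E|Y-Y'|=\E|\eta-M|\le\Delta$. Given the scores, Lemma~\ref{lem:iso} applies to the labels $Y'$. With the $\ell_1$ contraction, this gives $\E D\le\Delta+9/\sqrt{n\lambda}$. By Markov's inequality, $D'=D+2\Delta$ is $O(\rho)$ with probability at least $0.98$.

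Lemma~\ref{lem:relative} and \eqref{eq:basic} give $|\cost_W(h)-\cost_\eta(h)|\le\lambda\cost_\eta(h)+D'$ for all $h$. Hence $a\le(1+\lambda)A_0+D'$, and
\[
(1-\lambda)(\cost_\eta(h)-A_0)\le(\cost_W(h)-a)_++2\lambda A+2D'.
\]
Since $\cost_\eta(h)-A_0=L(h)-L^*$, the theorem follows.
\end{proof}

\subsection{Separate orderings}\label{app:sep}

We keep the notation of Section~\ref{sec:sep}. Expectations refer to a fresh example, given the batches already used. We record that
\begin{equation}\label{eq:params}
\lambda A\le\eps,\qquad\Delta\le\eps\le\gamma,\qquad n\lambda\eps^2=\frac{n\eps^3}{A+10\eps}\ge\frac{C_*^2}{20}.
\end{equation}
The last inequality follows by treating $A\le10\eps$ and $A>10\eps$ separately. Since $\gamma<1$, we have $n\ge C_*^2$, so $n$ may be assumed large. Also $J\le\log_2n$.

\paragraph{Ideal weights.}
Put $R_0=\emptyset$. For $j\ge1$, let $R_j$ be the union of those dyadic intervals $(i2^{-j},(i+1)2^{-j}]$ that are contained in the interval $\{z:|m(z)|\le\gamma_j\}$. The sets $R_j$ are nested intervals, $R_J=(0,1]$, and
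\begin{equation}\label{eq:fringe}
P(Z\notin R_j,\ |M|\le\gamma_j)\le2^{1-j}.
\end{equation}
Define
\[
W_j=\begin{cases}M&Z\in R_j\\Y&Z\notin R_j,\end{cases}\qquad
M_j=\E[W_j\mid X,Z]=\begin{cases}M&Z\in R_j\\\eta&Z\notin R_j,\end{cases}
\]
and write $\cost_j$ for $\cost_{M_j}$. Then $\cost_0=\cost_\eta$ and $\cost_J=\cost_M$. By \eqref{eq:basic},
\begin{equation}\label{eq:telescope}
\cost_j\le\cost_{j+1}+\Delta_j,\qquad\Delta_j:=\E\big[|\eta-M|\,\one\{Z\in R_{j+1}\setminus R_j\}\big],\qquad\sum_j\Delta_j\le\Delta.
\end{equation}

\paragraph{Aligning the lists.}
Let $p=P(Y=-1)$. The position of a score $z$ in each half of the list is
\[
q(-1,z)=P(Y=-1,Z\le z),\qquad q(+1,z)=p+P(Y=1,Z\le z).
\]
The variable $Q=q(Y,Z)$ is uniform on $[0,1]$. If $\hat F$ is its empirical distribution function on the reference batch, then $\hat Q=\hat F(Q)$ and $\hat p=\hat F(p)$ almost surely.

Let $e(z)=p+\E[Y\one\{Z\le z\}]$. This is the error rate of predicting $+1$ exactly when $Z>z$. Adding and subtracting the two positions gives
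\begin{equation}\label{eq:align}
q(\pm1,z)=\tfrac12\big(p+z\pm e(z)\big).
\end{equation}
Choose $z_0\in[0,1]$ with $m\le0$ to its left and $m\ge0$ to its right, and put $e^*=e(z_0)$. The rule with threshold $z_0$ has zero cost for $M$, so $0\le e^*-L_T\le\Delta$. Since $0\le L^*-L_T\le A$,
\begin{equation}\label{eq:estar}
|e^*-L^*|\le\gamma .
\end{equation}

\begin{lem}\label{lem:family}
For all $r$ and $j$, $\log|\Ws_j(r)|\le C(j+1)^4/\lambda$. With probability at least $0.99$ over the reference batch, the following holds. Whenever $|r-e^*|\le\gamma$, each $\Ws_j(r)$ contains a weight $w_j$ with
\begin{equation}\label{eq:approx}
\E\big(|w_j-W_j|-\lambda_j|M|\,\one\{Z\in R_j\}\big)_+\le\eps_j .
\end{equation}
\end{lem}
\begin{proof}
For $j=0$ take $w_0=Y$. Let $j\ge1$.

\emph{Counting.} Each of the four endpoints has $O(2^j\gamma_j/\eps_j)=O(4^j/\lambda_j)$ possible values. The functions $\varphi_y$ have at most $K=\lceil C(j+1)/\lambda_j\rceil$ possible values. The number of choices for each is therefore at most $\binom{B_j+K}{K}\le(e(1+B_j/K))^K$. Since $B_j/K=O(2^j)$, we get $\log|\Ws_j(r)|=O((j+1)^2/\lambda_j)$.

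\emph{The reference batch.} With probability at least $0.99$,
\begin{equation}\label{eq:ref}
\sup_u|\hat F(u)-u|\le2/\sqrt n,\qquad P(\hat Q\in I)\le3|I|\ \text{ for all intervals $I$ with }|I|\ge n^{-2/3}.
\end{equation}
The first claim is the Dvoretzky--Kiefer--Wolfowitz inequality. For the second, apply Chernoff's bound and a union bound to intervals with endpoints in $n^{-1}\mathbb Z$. With probability $1-o(1)$, every subinterval of $[0,1]$ of length $\ell\ge3n^{-2/3}$ then contains at least $n\ell/2$ reference points. The interval $\hat F^{-1}(I)$ contains at most $n|I|+1$ reference points, so its length is at most $3|I|$. The intervals used below have length at least $\eps_j/202$, which exceeds $n^{-2/3}$ when $C_*$ is large.

\emph{The intervals.} If $R_j$ is empty, take $w_j=Y$. Otherwise let $z$ be an endpoint of $R_j$. By monotonicity, $|m|\le\gamma_j$ strictly between $z$ and $z_0$. Hence $|e(z)-e^*|\le\gamma_j+\Delta\le2\gamma_j$. By \eqref{eq:align} and \eqref{eq:ref},
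\[
\Big|\hat F(q(\pm1,z))-\tfrac12(\hat p+z\pm r)\Big|\le\frac3{\sqrt n}+\frac{2\gamma_j+\gamma}2\le2\gamma_j .
\]
Rounding these four values of $\hat F$ to multiples of $\eps_j/100$ thus gives admissible intervals $I_{-1}$ and $I_{+1}$. The events $\{Z\in R_j\}$ and $\{\hat Q\in I_Y\}$ can differ only when $\hat Q$ is within $\eps_j/100$ of one of the four values. By \eqref{eq:ref} this has probability at most $0.24\eps_j$, so it contributes at most $0.48\eps_j$ to \eqref{eq:approx}.

\emph{The values.} Let $\bar m$ be $m$ clipped to $[-\gamma_j,\gamma_j]$, so that $\bar m=m$ on $R_j$. For $1\le b\le B_j+1$, let $v_y(b)$ be the infimum of $\bar m(z)$ over those $z$ for which $\hat F(q(y,z))$ lies in block $b$ or a later block. If there is no such $z$, put $v_y(b)=\min\{\gamma_j,1\}$. An example with label $y$ in block $b$ has $v_y(b)\le\bar m(Z)\le v_y(b+1)$. Write $v=v_Y(b)$ for its block value. Using \eqref{eq:ref} and telescoping within each class,
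\[
\E|v-\bar m(Z)|\le2\cdot\frac3{B_j}\cdot2\gamma_j\le0.12\eps_j .
\]
Let $\varphi_y$ be $v_y$ rounded toward zero to an admissible value. Rounding preserves monotonicity and changes $v$ by at most $(\lambda_j/4)(|v|+\gamma)$. On $\{Z\in R_j\}$ we therefore have
\[
|\varphi_Y(\hat Q)-M|-\lambda_j|M|\le1.25\,|v-\bar m(Z)|+\eps_j/4 .
\]
This contributes at most $0.4\eps_j$ to \eqref{eq:approx}. When $Z\notin R_j$ and $\hat Q\notin I_Y$, both weights equal $Y$.
\end{proof}

Fix a grid point $r^\circ$ with $|r^\circ-e^*|\le\gamma$ and a reference batch as in Lemma~\ref{lem:family}. Let $g_j=h_{j,w_j}$ be the classifiers computed for $r^\circ$. The next lemma shows that each stage of selection loses little.

\begin{lem}\label{lem:stage}
For $0\le j<J$, with probability at least $1-0.01/(j+1)^2$,
\[
\cost_j(g_j)\le(1+7\lambda_j)\cost_j(g_{j+1})+7\eps_j .
\]
\end{lem}
\begin{proof}
The candidates at stage $j$, and $h'=g_{j+1}$ among them, are independent of the $j$th selection batch. For a candidate $h$, put
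\[
\xi=\tfrac12w_j\,(h'(X)-h(X))\in[-1,1],\qquad S=\cost_j(h)+\cost_j(h').
\]
By \eqref{eq:basic}, $\E[|M_j|\one\{h\ne h'\}]\le S$. So \eqref{eq:approx} gives $\E[|w_j-W_j|\one\{h\ne h'\}]\le\lambda_jS+\eps_j$. Since $M_j=\E[W_j\mid X,Z]$,
\begin{equation}\label{eq:mean}
\cost_j(h)-\cost_j(h')=\tfrac12\E[W_j(h'-h)]\le\E\xi+\lambda_jS+\eps_j .
\end{equation}

Next we bound the variance. By \eqref{eq:fringe},
\[
P(Z\notin R_j,\ h\ne h')\le2^{1-j}+\frac{\E[|M|\one\{Z\notin R_j,\ h\ne h'\}]}{\gamma_j}\le\frac{2\gamma+S+\Delta}{\gamma_j}.
\]
Using $\gamma_j<1$ and \eqref{eq:params},
\[
\E\xi^2\le\E[|w_j|\one\{h\ne h'\}]\le(1+\lambda_j)S+\eps_j+P(Z\notin R_j,\ h\ne h')\le\frac{3S+4\gamma}{\gamma_j}.
\]

Let $H_j=\log(100(j+1)^2|\Ws_{j+1}(r^\circ)|)$. Lemma~\ref{lem:family} gives $H_j/n_j\le C(j+2)^6/(\lambda n)$. The sequence $(j+2)^{10}2^{-j}$ is bounded, so by \eqref{eq:params} one large choice of $C_*$ ensures, for all $j$, that
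\[
H_j/n_j\le2^j\eps_j^2=\lambda_j^2\gamma\gamma_j .
\]
Apply Bernstein's inequality and a union bound over the candidates. With the stated probability, every candidate has $\E\xi$ at most the empirical mean of $\xi$ plus
\[
\sqrt{2\E\xi^2\,H_j/n_j}+H_j/n_j\le\lambda_j\sqrt{2\gamma(3S+4\gamma)}+\eps_j\le\tfrac32\lambda_jS+4\eps_j .
\]
For the selected candidate $h=g_j$, the empirical mean is at most zero. Then \eqref{eq:mean} gives $\cost_j(h)-\cost_j(h')\le\frac52\lambda_jS+5\eps_j$. Rearrange, using $\lambda_j\le1/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
At stage $J$, condition \eqref{eq:approx} is the hypothesis of Lemma~\ref{lem:relative}. Hence
\[
\inf_\Hs\cost_{w_J}\le(1+\lambda)(A_0+\Delta)+\eps\le A_0+4\eps .
\]
By Lemma~\ref{lem:weighted} and the definition of $\eps$, we have $\cost_{w_J}(g_J)\le A_0+O(\eps)$ with probability at least $0.99$. Lemma~\ref{lem:relative} and $\lambda A\le\eps$ then give $\cost_J(g_J)\le A_0+O(\eps)$.

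Apply Lemma~\ref{lem:stage} and \eqref{eq:telescope} for $j=J-1,\dots,0$. Since $\sum_j\lambda_j\le2\lambda$ and $\sum_j\eps_j\le2\eps$,
\[
\cost_0(g_0)\le e^{14\lambda}\big(\cost_J(g_J)+\Delta+14\eps\big)\le A_0+O(\eps).
\]
That is, $L(h_{r^\circ})\le L^*+C_1\eps$ for a universal $C_1$.

It remains to analyze the choice \eqref{eq:final}. For $r=r^\circ+i\gamma$ we have $\lambda|r-r^\circ|=|i|\eps$. Since $n\eps^2\ge C_*^2$, Hoeffding's inequality summed over $i\in\mathbb Z$ shows that, with probability at least $0.99$,
\[
|\hat L(h_r)-L(h_r)|\le\eps+\tfrac14\lambda|r-r^\circ|\qquad\text{for all grid points }r.
\]
The function $\Phi(x,r)=x+\lambda|x-r|$ is increasing and $2$-Lipschitz in $x$. By \eqref{eq:estar}, $|r^\circ-L^*|\le2\gamma$. Hence $\Phi(L(h_{r^\circ}),r^\circ)\le\Phi(L^*+C_1\eps,r^\circ)\le L^*+O(\eps)$. Let $\hat r$ be the selected point and $\ell=L(h_{\hat r})$. Then
\[
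\ell+\lambda|\ell-\hat r|\le L^*+O(\eps)+\tfrac12\lambda|\hat r-r^\circ|\le L^*+O(\eps)+\tfrac12\lambda\big(|\hat r-\ell|+|\ell-L^*|+2\gamma\big).
\]
As $\lambda\gamma=\eps$ and $\lambda\le1/10$, this gives $\ell\le L^*+O(\eps)$. The failure probabilities sum to less than $0.05$.
\end{proof}

\subsection{Lower bounds}\label{app:lower}

We use the following form of Assouad's method.

\begin{lem}\label{lem:assouad}
For $\sigma\in\{\pm1\}^K$, let $P_\sigma$ put mass $\pi$ on each of the points $x_1,\dots,x_K$, with $\E[Y\mid X=x_k]=\sigma_k\beta$. Let any remaining mass be on a point $x_0$ with $Y=Z=1$. Suppose that $\Hs$ shatters the points used, and that changing one sign of $\sigma$ changes the law of the learner's data by at most $1/2$ in total variation. Then, for some $\sigma$, the excess risk is at least $K\pi\beta/8$ with probability at least $1/7$.
\end{lem}
\begin{proof}
The space contains the best classifier on these points. So the excess risk is at least $\pi\beta N$, where $N=\#\{k:\hat h(x_k)\ne\sigma_k\}$. Under a uniform $\sigma$, each sign is missed with probability at least $1/4$. Thus $\E N\ge K/4$, and $N\le K$ gives $P(N\ge K/8)\ge1/7$.
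\end{proof}

By Pinsker's inequality, it suffices that the Kullback--Leibler divergence per example be at most $1/(2n)$. For $\{\pm1\}$-valued variables with means $u,u'\in[-\frac12,\frac12]$, the divergence is at most the $\chi^2$ distance, and hence at most $\frac43(u-u')^2$. In particular, if the data are determined by the pairs $(X_i,Y_i)$, any $\beta\le\min\{\frac12,\frac14(n\pi)^{-1/2}\}$ is allowed.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Constructions (a)--(c) apply even to numerical teachers.

(a) Take $K=V-1$, $\pi=1/(2n)$, $\beta=1$ and $Z=M=Y$. The distributions lie in $\Ps(0,0)$. The total variation is at most $n\pi=1/2$, so $R_{\rm num}\ge cV/n$.

(b) For $A>0$, take $K=V-1$, $\pi=A/K$, $\beta=\min\{\frac12,\frac14\sqrt{K/(nA)}\}$ and $Z=M=Y$. Here $L_T=0$ and $L^*\le A$, so the distributions lie in $\Ps(A,0)$. We obtain $R_{\rm num}\ge A\beta/8$. If $\beta<1/2$, this is at least $c\sqrt{VA/n}$. If $\beta=1/2$, then $A\le V/n$, and (a) gives the same conclusion.

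(c) Take $K=V$, $\pi=1/V$, $\beta=\min\{\Delta,\frac14\sqrt{V/n}\}$ and $Z=M=0$. The distributions lie in $\Ps(0,\Delta)$, so $R_{\rm num}\ge c\min\{\Delta,\sqrt{V/n}\}$. Taking instead $\beta=\frac14\sqrt{V/n}$, and $Z=M=\sigma_k\beta$ at $x_k$, gives members of $\Ps(0,0)$. This shows that $R_{\rm lab}\ge c\sqrt{V/n}$.

(d) Take $K=\pi=1$, $\beta=1/(4\sqrt n)$, $Z=0$ and $M=\sigma_1\beta$. The distributions lie in $\Ps(0,0)$ and the ordering is trivial, so $R_{\rm tot}\ge c/\sqrt n$.

(e) Put $A'=\min\{A,1/4\}$ and $K=\min\{V,\lfloor(4nA'^2)^{1/3}\rfloor\}$. If $K=0$, then $(A/n)^{1/3}=O(n^{-1/2})$ and (d) suffices. Otherwise let $\pi=1/K$ and $b=\frac14\sqrt{K/n}$, so that $2Kb\le A'$. At $x_k$, let $Z$ be $k$ or $-k$ with equal probability, and let $\eta=m(Z)$, where
\[
m(-k)=-3kb,\qquad m(k)=(3k+\sigma_k)\,b .
\]
For every $\sigma$ this function is strictly increasing on the scores. So the ordering by $Z$ is exactly the ordering by conditional probability, and $\Delta=0$. We have $|m|\le4Kb\le1/2$. Every classifier has cost at most $\frac12\max|m|\le A$, so the distributions lie in $\Ps(A,0)$. Also $\E[Y\mid X=x_k]=\sigma_kb/2$.

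Give the learner the scores themselves, whose joint law with $X$ does not depend on $\sigma$. Changing $\sigma_k$ changes the mean of $Y$ by $2b$ on an event of probability $1/(2K)$. The divergence per example is therefore at most $8b^2/(3K)\le1/(2n)$. Lemma~\ref{lem:assouad} with $\beta=b/2$ gives
\[
R_{\rm tot}\ge b/16\ge c\min\{\sqrt{V/n},\ (A/n)^{1/3}\}.
\]

The largest of the bounds (a)--(c) has the order claimed for $R_{\rm num}$. The largest of (a)--(e) has the order claimed for $R_{\rm tot}$, and $R_{\rm sep}\ge R_{\rm tot}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take $K=V$, $\pi=1/V$, $\alpha=\min\{A,1/4\}$ and $\beta=\min\{\alpha,\frac15\sqrt{V/n}\}$. At $x_k$, let $Z$ take the values $1,0,-1$ with probabilities
\[
\alpha,\qquad1-2\alpha+\sigma_k\beta,\qquad\alpha-\sigma_k\beta,
\]
and let $\eta=M=Z$. Then $\E[Y\mid X=x_k]=\sigma_k\beta$. The constant classifier $-1$ on these points has cost $\alpha$, so the distributions lie in $\Ps(A,0)$.

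At $x_k$ the learner sees one of three outcomes: a positive with $Z=1$, a positive with $Z=0$, or a negative. Their probabilities are $\alpha$, $(1-2\alpha+\sigma_k\beta)/2$ and $(1-\sigma_k\beta)/2$. The last two are at least $1/8$ and $3/8$, and each changes by $\beta$ when $\sigma_k$ changes. The $\chi^2$ distance per example is thus at most $11\beta^2/V\le1/(2n)$. Lemma~\ref{lem:assouad} gives the lower bound $\beta/8$.
\end{proof}

\end{document}
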